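# State Estimation at the Receiver With Non-Causal State and Feedback: The Optimal Trade-Off Is Uncomputable for Finite-Alphabet Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian dirty paper channel with state estimation at the receiver (SE-R) and feedback has a closed-form rate-distortion region, and a linear scheme attains it. For general discrete memoryless channels with non-causal state and feedback, Bross and Lapidoth gave inner and outer bounds and left the region open. We show that no algorithm computes this region. From any Turing machine we construct a single-user, finite-alphabet memoryless channel with i.i.d. state and a $\{0,1\}$-valued distortion measure. If the machine halts, a prescribed rate is achievable at zero distortion with noiseless feedback. If it does not, the distortion of every feedback code exceeds a computable positive number, even at zero rate. Hence the region has no single-letter or finite-letter formula with computable cardinality bounds. The proof shows that every good code, however it adapts to the feedback, must pair channel uses according to a system of permutations. It then applies the undecidability of subgroup tests. The distortion measure is purpose-built, and the result does not concern Gaussian channels.

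## I. Introduction

Costa's dirty paper channel [1] and the Gel'fand-Pinsker channel [2] model a transmitter that knows the channel state in advance. Sutivong *et al.* [3] required the receiver to estimate the state as well, and found the optimal rate-distortion (R-D) trade-off in the Gaussian case. Bross and Lapidoth [4] added noiseless feedback and showed that the Gaussian region is unchanged. Xia *et al.* [5] then attained this region with a linear scheme of Schalkwijk-Kailath type [6], [7].

One may hope that feedback makes the problem tractable for every memoryless channel, because the transmitter then knows all that the receiver knows. Single-letter answers with feedback are indeed known when the state is available causally or strictly causally [4], when it must be recovered losslessly [4], [8], and when no estimate is required [7]. The remaining case is lossy estimation with non-causal state, the setting of [5]. For it, [4] gives an inner bound, an outer bound and a condition under which they meet.

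We prove that this case has no computable solution in general. The argument has three parts.

First, we construct a dirty paper channel over finite fields on which feedback lets two channel uses share one description. A code that pairs all channel uses in this way halves the information that must be delivered.

Next, we prove a rigidity result for arbitrary feedback codes: the saving can be obtained only through such pairings. Adaptivity is the main obstacle. We cannot compare two noise realizations while holding the inputs fixed, since the inputs react to the noise. Instead, we fix the realization and vary a set of state symbols disclosed to the receiver.

Finally, we use the distortion measure to impose a subgroup test on the pairings. Bowen, Chapman, Lubotzky and Vidick [9], [10] proved that the values of such tests cannot be approximated.

Uncomputability of capacity is known for finite-state channels [11], and has recently been shown for quantum channels [12] and for networks (see [13] and its references). The channel here is classical and memoryless, has one transmitter and one receiver, and has perfect feedback.

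Section II states the model and the results. Section III constructs the channel, Section IV proves the theorem, and Section V discusses its scope. The rigidity result is proved in Appendix A.

## II. Channels With SE-R and Feedback

### A. Model Formulation

A *model* consists of finite alphabets $\mathcal S,\mathcal X,\mathcal Y,\hat{\mathcal S}$, a state distribution $P_S$, a channel $P_{Y|X,S}$ and a distortion measure $d:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$, all with rational values. The states are i.i.d. and the channel is memoryless. Logarithms are to base 2.

An $(N,R)$-code consists of:

1. a message $W$, uniform on $\{1,\dots,2^{NR}\}$ and independent of $S^N$;
2. an encoder $X_t=\varphi_t(W,S^N,Y^{t-1})$;
3. a decoder that maps $Y^N$ to $(\hat W,\hat S^N)$.

Its distortion is $\frac1N\sum_t\mathbb E\,d(S_t,\hat S_t)$. A pair $(R,D)$ with $R\ge0$ is achievable if, for every $\epsilon>0$, there are arbitrarily long codes with rate at least $R-\epsilon$, error probability at most $\epsilon$ and distortion at most $D+\epsilon$.

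Let $\mathscr C^{\rm fb}$ be the set of achievable pairs. Let $C^{\rm fb}(D)$ be the largest rate achievable at distortion $D$, or $0$ if there is none.

### B. Main Results

**Theorem 1.** *There is an algorithm which, given a Turing machine and a positive integer $R_0$, outputs a model and a rational $\delta>0$. The state is uniform, $d$ takes values in $\{0,1\}$, and:*

1. *if the machine halts, then $(R_0,0)\in\mathscr C^{\rm fb}$;*
2. *if it does not halt, then every feedback code, of any length and rate, has distortion greater than $\delta$.*

By a *finite-letter formula* we mean a representation
$$\mathscr C^{\rm fb}=\bigcup_{q\in\mathcal Z}\{(R,D):0\le R\le F(q),\ D\ge G(q)\}.$$
Here $\mathcal Z$ is a finite union of products of probability simplices, and $\mathcal Z$, the functions $F,G$ and their moduli of continuity are computable from the model. This includes the usual mutual-information expressions whenever the number of letters and the auxiliary alphabet sizes have computable bounds.

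**Corollary 1.** *Over the class of all finite models:*

1. *for no fixed $\Delta$ can an algorithm approximate $C^{\rm fb}(D)$ within $\Delta$ bits;*
2. *no algorithm approximates the minimum achievable distortion to a requested accuracy;*
3. *$\mathscr C^{\rm fb}$ has no finite-letter formula.*

*Proof.* Each would decide the halting problem. For the first, take $R_0>2\Delta$ and $D=\delta/2$. For the second, request accuracy $\delta/3$. For the third, a grid search approximates $\max_q\min\{F(q),1-G(q)/\delta\}$, which is at least $1$ if the machine halts and at most $0$ otherwise. ∎

**Remark 1.** The gap between the non-causal bounds of [4] therefore cannot be closed in general by adding auxiliary variables of computably bounded cardinality.

## III. A Dirty Paper Channel Built From a Subgroup Test

### A. Subgroup Tests

Let $\Sigma$ be a finite set. Let $K$ be a finite set of reduced words in the free group on $\Sigma$ that contains $\Sigma$ and the identity $1$ and is closed under prefixes. Let $\mathcal A$ be a family of subsets of $K$, each containing $1$.

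Given an action $\sigma$ of the free group on a finite set $\Xi$, call $\xi\in\Xi$ *accepted* if
$$\{u\in K:\sigma(u)\xi=\xi\}\in\mathcal A .$$
Let ${\rm rej}(\sigma)$ be the fraction of points that are not accepted.

**Theorem A** ([9, Thm. 7.3] with [10, Thm. 1.1]). *There is an algorithm which, given a Turing machine, outputs $(\Sigma,K,\mathcal A)$ and a rational $\eta>0$. If the machine halts, then $\inf_\sigma{\rm rej}(\sigma)=0$. Otherwise ${\rm rej}(\sigma)\ge\eta$ for every finite action $\sigma$.*

In [9] a test draws one of finitely many conditions at random. The form above follows by letting $K$ contain all the words that occur, and letting $\mathcal A$ consist of the patterns that satisfy every condition of positive probability.

### B. The Channel

*Links.* We use the following formal symbols, called links:

- $\mathsf f_{u,c}$, for $c\in\Sigma\cup\{1\}$ and $u,uc\in K$;
- $\mathsf h_u$, $\mathsf k_u$ and $\mathsf e_{u,1},\dots,\mathsf e_{u,4}$, for $u\in K$.

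Let $L$ be the number of links. Give them distinct weights $w(g)\in\{1,\dots,L\}$, with sum $\bar w$. An integer $b\ge\max\{6,R_0\}$ will be fixed in Section IV-B. Put
$$a=b^2,\qquad \lambda=b^4,$$
and let $\mathbb F_g$ be the field with $2^{\lambda w(g)}$ elements.

*Sites and ports.* One channel use consists of two independent copies of the channel below. We call each copy a *site*, and write $i'$ for the partner of site $i$. At every site, each link has two *ports*, a *tail* and a *head*. Let $\mathbb V=\prod_g\mathbb F_g^2$, with one coordinate for each port of a site.

*Channel randomness.* At each site the channel draws $\Gamma$ uniformly from a finite product set $\mathcal G$, independently of the states, the current inputs and the past. Its components are:

- a *seed* $\omega_g\in\mathbb F_g^*$ for each link;
- one *long name* of $3b$ bits and one *short name* of $b$ bits;
- a private bit string for each link.

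The *challenge* of link $g$ is a name followed by its private string, with total length $a\,w(g)$. The $\mathsf f$-links use the long name and all other links use the short name. Each private string has at least $a/2$ bits.

*State, input and output.* The state of a site is a uniformly distributed triple $(s,m,\kappa)$. Here $s\in\mathbb V$, the table $m:\mathcal G\to\mathbb V$ contains interference values, and the table $\kappa:\mathcal G\to\{0,1\}^{\lambda^2}$ contains tags. The input is $(x,z)$, with $x\in\mathbb V$ and $z\in\{0,1\}^{\bar w\lambda+b}$. The output is
$$\big(\Gamma,\ o,\ \kappa(\Gamma),\ z\big),\qquad o=x+m(\Gamma). \tag{1}$$
The tags form a one-time authentication code [14]. They let a distortion measure that sees only the state check the receiver's claim about $\Gamma$.

### C. The Distortion Measure

A *label* for link $g$ is a string in the format of its challenge. For an $\mathsf f$-link it is followed by $b$ further bits, called the *payload*. Fix an injection $\phi_g$ from the labels into $\mathbb F_g^*$.

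The reconstruction at a site consists of a value $\hat\gamma\in\mathcal G$, a tag $\hat\kappa$, a vector $\hat y\in\mathbb V$, and one label for each link, called its *report*. Write ${\rm nm}(g,i)$ and ${\rm pl}(g,i)$ for the name and the payload in the report of $g$ at site $i$.

An element of $\mathcal G$ and the reports assign a label $r_p$ and a *slope* $J_p$ to each port $p$ of link $g$ at site $i$.

- For a tail, $r_p$ is the report of $g$, and $J_p=\omega_g/\phi_g(r_p)$.
- For a head, $r_p$ is the challenge of $g$, followed by the payload ${\rm nm}(\mathsf h_u,i)$ if $g=\mathsf f_{u,c}$. Its slope is $J_p=\phi_g(r_p)$.

The distortion of a channel use is $0$ if both of its sites satisfy the following conditions, and $1$ otherwise.

**(C1)** $\hat\kappa=\kappa(\hat\gamma)$, and $\hat y_p=m_p(\hat\gamma)+J_ps_p$ for every port $p$, with slopes computed from $\hat\gamma$.

**(C2)** For every $\mathsf f$-link,
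$${\rm nm}(\mathsf f_{u,c},i)={\rm nm}(\mathsf f_{1,c},i),\qquad {\rm pl}(\mathsf f_{u,c},i)={\rm nm}(\mathsf k_{uc},i).$$

**(C3)** There is an $F\in\mathcal A$ such that ${\rm nm}(\mathsf k_u,i)={\rm nm}(\mathsf k_1,i)$ for each $u\in F$, and such that for each $u\in K\setminus F$ some $j$ satisfies
$${\rm nm}(\mathsf e_{u,j},i)={\rm nm}(\mathsf k_1,i),\qquad {\rm nm}(\mathsf e_{u,j},i')={\rm nm}(\mathsf k_u,i).$$

This distortion depends only on the state and the reconstruction.

## IV. Proof of Theorem 1

### A. Proof of Achievability

Since the fields have characteristic 2, a receiver with $\hat\gamma=\Gamma$ can satisfy (C1) exactly when it knows
$$v_p=x_p+J_ps_p \tag{2}$$
for every port. These values occupy $2\bar w\lambda$ bits per site, while $z$ carries only about half as many.

The idea is to pair a tail $p$, whose seed is $\omega_p$, with a later head $q$ of the same link. The transmitter sends
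$$x_p=s_q,\qquad x_q=\omega_ps_p. \tag{3}$$
The first input uses non-causal state knowledge, and the second uses feedback. If the report at $p$ equals the label of $q$, then
$$v_q=\omega_ps_p+\phi_g(r_q)s_q=\phi_g(r_q)\,v_p. \tag{4}$$
One description now serves both ports. This use of delayed channel knowledge is in the spirit of [15].

Suppose the machine halts, and take an action $\sigma$ with ${\rm rej}(\sigma)\le\epsilon$. Replace $\Xi$ by two copies of itself. Identify the new $\Xi$ with the sites of a block of channel uses, so that the two copies of a point are partners.

Fix $u\in K$. On the points moved by $\sigma(u)$, the graph with edges $\{\xi,\xi'\}$ and $\{\xi,\sigma(u)\xi\}$ has degree at most 3. Color it properly with four colors. The assignments $\xi\mapsto\xi$ and $\xi'\mapsto\sigma(u)\xi$, for $\xi$ of color $j$, form a partial injection. Extend it to a permutation $\tau_{u,j}$ of $\Xi$.

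*Encoding:* Use $T$ blocks. Pair the tail at point $\xi$ of block $t$ with the head of the same link at the following site.

| Link | Block | Point |
|---|---|---|
| $\mathsf f_{u,c}$ | $t+1$ | $\sigma(c)\xi$ |
| $\mathsf h_u$ | $t+1$ | $\sigma(u)\xi$ |
| $\mathsf k_u$ | $t+2$ | $\sigma(u)\xi$ |
| $\mathsf e_{u,j}$ | $t+2$ | $\tau_{u,j}\xi$ |

Use (3) on paired ports, and input zero on the others. Define each report to be the label of the paired head.

All reports of block $t$ are determined by the outputs up to block $t+2$. In block $t+3$, the transmitter uses $\bar w\lambda$ bits of $z$ per site to send the values $v_p$ of the tails of block $t$. The remaining $b$ bits carry the message.

*Decoding:* The message is read from $z$ without error, at rate $2b\ge R_0$.

*State Estimation:* In blocks $3,\dots,T-3$, the receiver obtains every $v_p$, using (4) for the heads. It sets $\hat\gamma=\Gamma$, $\hat\kappa=\kappa(\Gamma)$ and $\hat y_p=o_p+v_p$, so (C1) holds.

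Condition (C2) holds because $\mathsf f_{u,c}$ and $\mathsf f_{1,c}$ lead to the same site, and $\mathsf f_{u,c}$ followed by $\mathsf h_u$ leads to the same site as $\mathsf k_{uc}$. Condition (C3) holds at every accepted point, by the choice of $\tau_{u,j}$.

The distortion is at most $2\epsilon+5/T$. Hence $(R_0,0)\in\mathscr C^{\rm fb}$.

### B. Proof of Converse

We show that any code with distortion at most $\delta=1/\lambda$ yields an action with ${\rm rej}(\sigma)<\eta$. We extract a permutation for each link from the code, and then show that (C2) and (C3) force the intended relations among them.

Number the sites $1,\dots,n$ in time order, and index all variables by sites. Every constant implied by $O(\cdot)$ is at most $c_0L^{c_0}$, for an absolute constant $c_0$. In particular, it does not depend on $b$, $n$ or the code. A *random set* may depend arbitrarily on all variables and on extra randomness. The weight of a set of ports is the sum of the weights of their links.

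*Preliminary reductions.* Fix a message for which the distortion is at most $\delta$. The input at site $i$ is then a function of the entire state sequence and $\Gamma^{i-1}$.

Let $\mathcal F$ be the set of sites where $\hat\gamma\ne\Gamma$ but $\hat\kappa=\kappa(\hat\gamma)$. Given $\Gamma^n$ and the delivered tags, the other tags are independent and uniform. The rest of the output, together with $\mathcal F$, has at most $n(3\bar w\lambda+b+1)$ bits and reveals $|\mathcal F|$ of those tags. Therefore $\lambda^2\,\mathbb E|\mathcal F|=O(\lambda n)$.

Call a site *bad* if its channel use has distortion $1$ or if $\hat\gamma\ne\Gamma$. We may fix all the tag tables so that
$$\mathbb E\,\#\{\text{bad sites}\}=O(n/\lambda). \tag{5}$$
The remaining state $S=(s^n,m^n)$ is uniform and independent of $\Gamma^n$. From now on, labels, slopes and the values (2) are computed from the true $\Gamma$ and the receiver's reports.

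Given a permutation $\pi_g$ of the sites for each link, let $\pi$ map the tail of $g$ at site $i$ to the head of $g$ at site $\pi_g(i)$.

**Proposition 1 (rigidity).** *Under (5), there are random permutations $\pi_g$ with the following property. Let $A$ be a random set of tails and $M$ a random variable such that:*

1. *no two heads in $\pi(A)$ are at the same site and use the same kind of name;*
2. *for each $i$, the reports of the tails in $A$ at site $i$ are determined by $(M,A,\pi(A))$ and the payloads of the heads in $\pi(A)$ at site $i$.*

*Then*
$$H(M\mid A,\pi(A))\ge a\,\mathbb E\,w(A)-O(n). \tag{6}$$

Appendix A contains the proof. We apply it twice, with the following observation. If permutations $\mu,\nu$ disagree at every point of a set $I$, then some $I_0\subseteq I$ satisfies
$$|I_0|\ge|I|/3,\qquad \mu(I_0)\cap\nu(I_0)=\emptyset. \tag{7}$$
Indeed, the conflicts form a loopless graph of degree at most 2.

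*Equal names force equal sites.* Let $g\ne\tilde g$ use the same kind of name, and let $\iota$ be the identity or the partner map. Let $I$ be the set of sites with
$${\rm nm}(g,i)={\rm nm}(\tilde g,\iota i)\quad\text{but}\quad\pi_g(i)\ne\pi_{\tilde g}(\iota i).$$
Choose $I_0$ by (7), with $\mu=\pi_g$ and $\nu=\pi_{\tilde g}\iota$. Let $A$ contain the tails of $g$ on $I_0$ and those of $\tilde g$ on $\iota I_0$.

Let $M$ list their reports, omitting the repeated names. Its length is $a\,w(A)-b|I_0|$. For $\mathsf f$-links, this is because the two payloads add $2b$ bits and the omitted name saves $3b$. By (6),
$$\mathbb E|I|=O(n/b). \tag{8}$$

*Payloads force composition.* Write $\mathsf f=\mathsf f_{u,c}$, $\mathsf h=\mathsf h_u$ and $\mathsf k=\mathsf k_{uc}$. Let $I$ be the set of sites with
$${\rm pl}(\mathsf f,i)={\rm nm}(\mathsf k,i)\quad\text{but}\quad\pi_{\mathsf k}(i)\ne\pi_{\mathsf h}\pi_{\mathsf f}(i).$$
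Choose $I_0$ by (7), with $\mu=\pi_{\mathsf k}$ and $\nu=\pi_{\mathsf h}\pi_{\mathsf f}$. Let $A$ contain the tails of $\mathsf f$ and $\mathsf k$ on $I_0$, and those of $\mathsf h$ on $\pi_{\mathsf f}(I_0)$.

Their reports have $a\,w(A)+b|I_0|$ bits in total. To form $M$, omit the payloads of $\mathsf f$, which repeat the names of $\mathsf k$. Also omit the names of $\mathsf h$, each of which is the payload of an $\mathsf f$-head in $\pi(A)$ at the same site. Then $M$ has $a\,w(A)-b|I_0|$ bits, and (6) again gives
$$\mathbb E|I|=O(n/b). \tag{9}$$

*Recovering the action.* Write $\mu\approx\nu$ if two permutations differ on $O(n/b)$ sites in expectation. By (5), (C2), (8) and (9),
$$\pi_{\mathsf k_{uc}}\approx\pi_{\mathsf h_u}\pi_{\mathsf f_{1,c}},\qquad \pi_{\mathsf k_u}\approx\pi_{\mathsf h_u}\pi_{\mathsf f_{1,1}}.$$
Define an action on the sites by $\sigma(c)=\pi_{\mathsf f_{1,1}}^{-1}\pi_{\mathsf f_{1,c}}$ for $c\in\Sigma$. Then $\pi_{\mathsf k_{uc}}\approx\pi_{\mathsf k_u}\sigma(c)$ whenever $u,uc\in K$. Induction along prefixes, reading this relation backwards for inverse letters, gives
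$$\pi_{\mathsf k_u}\approx\pi_{\mathsf k_1}\sigma(u),\qquad u\in K. \tag{10}$$

Consider a site $i$ outside the exceptional sets of (5), (8) and (10), and let $F$ be as in (C3). If $u\in F$, then $\pi_{\mathsf k_u}(i)=\pi_{\mathsf k_1}(i)$, so $\sigma(u)i=i$. If $u\notin F$, then for some $j$,
$$\pi_{\mathsf k_1}(i)=\pi_{\mathsf e_{u,j}}(i)\ne\pi_{\mathsf e_{u,j}}(i')=\pi_{\mathsf k_u}(i),$$
so $\sigma(u)i\ne i$. Thus $i$ is accepted, and
$$\mathbb E\,{\rm rej}(\sigma)\le c_0L^{c_0}/b .$$

The algorithm chooses $b>c_0L^{c_0}/\eta$. Some realization of $\sigma$ then has ${\rm rej}(\sigma)<\eta$, so the machine halts by Theorem A. This proves Theorem 1. ∎

## V. Discussion: The Scope of the Result

The scheme of Section IV-A is elementary once a good action is given. The difficulty lies in deciding whether such an action exists, since its size has no computable bound. Thus simple feedback schemes and an uncomputable region can occur in the same family of channels.

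Theorem 1 excludes one algorithm or formula for all finite models. It does not exhibit a single model whose capacity is a non-computable real number. The alphabets are very large, and the distortion is neither Hamming nor squared error. We make no claim about those two measures, or about the Gaussian noisy-observation question raised in [5].

## Appendix A: Proof of Proposition 1

Let $\mathcal T$ and $\mathcal H$ be the sets of all tails and all heads. Put
$$H_0=\bar w\lambda n=H(s_{\mathcal T})=H(s_{\mathcal H}),$$
and let $\Omega$ be the joint entropy of all the seeds. Let $r$ be the list of the labels of all ports. It determines every challenge, and $H(r)=O(an)$.

Form a list $V$ site by site. At site $i$, the first entry is the vector $v_i^{\rm H}$ of the values (2) at the heads. Next come the pairs $(\omega_p,v_p)$ for the tails, one at a time. The last entry is $o_i$. Write $V^i$ for the entries of the first $i$ sites.

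At a site that is not bad, $v_p=o_p+\hat y_p$ is a function of the channel outputs. By (5), specifying the bad sites and their values costs $O(n)$ bits on average. Since the tags are fixed, (1) gives
$$H(V\mid r)\le\Omega+3H_0+O(an). \tag{A1}$$

### 1) Entropy balance

The first lemma is a variant of the leftover hash lemma [16] for a seed that need not be uniform or independent.

**Lemma 1.** *Let $s,x$ take values in a field $\mathbb F$ of size $q$, and let $\omega$ take values in $\mathbb F^*$. Let $\theta\in\mathbb F^*$ be a function of a random variable $U$, and put $v=x+\theta\omega s$. If $H(\omega\mid U,s,x)\ge\log(q-1)-\Delta$, then*
$$H(\omega,v\mid U)\ge\log(q-1)+H(s\mid U)-2\Delta-2.$$

*Proof.* Let $P$ be the joint law. Let $\tilde P$ have the same $(U,s,x)$-marginal, with $\omega$ uniform and independent. Then $D(P\|\tilde P)\le\Delta$.

Put $f=\tilde P(v\mid U,\omega)/P(s\mid U)$. Two distinct pairs $(s,x)$ give the same $v$ for at most one $\omega$. Hence
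$$\mathbb E_{\tilde P}f\le\mathbb E\,\frac{P(s,x\mid U)+1/(q-1)}{P(s\mid U)}\le1+\frac q{q-1}\le3.$$
The variational formula for divergence gives $\mathbb E_P\log f\le\Delta+\log3$. By data processing,
$$H(\omega,v\mid U)\ge\mathbb E_P[-\log\tilde P(\omega,v\mid U)]-\Delta=\log(q-1)+H(s\mid U)-\mathbb E_P\log f-\Delta.\qquad∎$$

For a random set $Q$ of ports, define
$$\beta(Q)=\sum_iH(v_i^{\rm H}\mid r,V^{i-1},Q,s_Q).$$

**Lemma 2.** *We have*
$$\beta(\mathcal T)=O(an), \tag{A2}$$
$$H(s_{\mathcal H}\mid V,r)\ge H_0-O(an), \tag{A3}$$
$$\beta(\emptyset)\le H_0-H(s_{\mathcal T}\mid V,r)+O(an). \tag{A4}$$

*Proof.* We first treat the entries $o_i$. Let $Z_i=(s^n,x^i,\Gamma^{i-1},o^{i-1})$. Since $\Gamma_i$ is independent of $(Z_i,m_i)$,
$$H(o_i\mid Z_i,\Gamma_i)=\frac1{|\mathcal G|}\sum_\gamma H(m_i(\gamma)\mid Z_i)\ge\frac{H(m_i\mid Z_i)}{|\mathcal G|}.$$
Moreover,
$$\sum_iH(m_i\mid Z_i)\ge H(m^n\mid s^n,\Gamma^n,x^n,o^n)\ge2H_0|\mathcal G|-4H_0 .$$
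We have $|\mathcal G|\ge\lambda$, and the chain rule gives $\sum_iI(o_i;r\mid Z_i,\Gamma_i)\le H(r)$. Therefore
$$\sum_iH(o_i\mid Z_i,\Gamma_i,r)\ge2H_0-O(an). \tag{A5}$$
The conditioning here determines $s^n$ and every entry of $V$ before $o_i$.

For a tail $p$, put $\Delta_p=H(\omega_p)-H(\omega_p\mid S,r,\omega_{<p})$, using the order of $V$. The seeds are independent of each other and of $S$, so $\sum_p\Delta_p\le H(r)$.

The tuple $(S,r,\omega_{<p})$ determines the channel randomness at all earlier sites. Hence it determines $x_p$ and $V_{<p}$, whatever use the encoder makes of feedback. If $U$ is a function of this tuple and includes $r$, Lemma 1 gives
$$H(\omega_p,v_p\mid U)\ge H(\omega_p)+H(s_p\mid U)-2\Delta_p-2. \tag{A6}$$

Let $C$ be either $r$ or $(r,s_{\mathcal H})$. For an entry $e$ of $V$, let $s_{>e}$ denote the states of the tails listed after $e$, and put $U_e=(C,V_{<e},s_{>e})$. Telescoping $H(V_{\le e},s_{>e}\mid C)$, as in the Csiszár sum identity, yields
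$$H(V\mid C)-H(s_{\mathcal T}\mid C)=\sum_eH(V_e\mid U_e)-\sum_{p\in\mathcal T}H(s_p\mid U_p).$$
Now use (A5), (A6) and $H(s_{\mathcal T}\mid C)\ge H_0-H(r)$ to obtain
$$H(V\mid C)\ge\Omega+3H_0+\sum_iH(v_i^{\rm H}\mid C,V^{i-1},s_{\mathcal T})-O(an).$$
With $C=r$, comparison with (A1) proves (A2). With $C=(r,s_{\mathcal H})$, it gives $I(s_{\mathcal H};V\mid r)=O(an)$, which proves (A3).

Finally, the ordinary chain rule with (A5) and (A6) gives
$$H(V\mid r)\ge\Omega+2H_0+\beta(\emptyset)+\sum_{p\in\mathcal T}H(s_p\mid r,V_{<p})-O(an).$$
The sum is at least $H(s_{\mathcal T}\mid V,r)$, so (A1) implies (A4). ∎

For a random set $Q$ of ports, define
$$\rho(Q)=\lambda^{-1}H(s_Q\mid Q,V,r).$$
A set of ports can be specified with $O(n)$ bits. Hence $\rho$ is monotone and submodular up to errors $O(n/\lambda)$.

We always have $\rho(Q)\le\mathbb E\,w(Q)$. Applying this to $\mathcal H\setminus B$, and using (A3) and $\lambda=a^2$, we get
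$$\rho(B)=\mathbb E\,w(B)+O(n/a)\qquad\text{for every random }B\subseteq\mathcal H. \tag{A7}$$

### 2) Guessing the labels of the heads

**Lemma 3.** *Let a random variable $\Theta$ determine a set $P$ of heads. Suppose that, for each $i$, the challenges of the heads in $P$ at site $i$ are determined by $(\Theta,S,\Gamma^{i-1})$. Then $H(\Theta)$ is at least the expected number of bits in these challenges, with shared names counted once.*

*Proof.* We have
$$H(\Theta)\ge I(\Theta;\Gamma^n\mid S)=\sum_i\big[\log|\mathcal G|-H(\Gamma_i\mid\Theta,S,\Gamma^{i-1})\big].$$
If $k$ bits of $\Gamma_i$ are determined, at most $2^{-k}|\mathcal G|$ values remain. ∎

The next lemma says that, once the states of a set $Q$ are disclosed, each remaining head either has a predictable label or has essentially lost the uncertainty in its state.

**Lemma 4.** *For every random set $Q$ of ports, there is a rule for guessing the labels of the heads outside $Q$. The guesses at site $i$ use only $(Q,S,\Gamma^{i-1})$ and the labels of the ports outside $Q$ at earlier sites. If $P(Q)\subseteq\mathcal H\setminus Q$ is the set of correctly guessed heads, then*
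$$\rho\big(Q\cup(\mathcal H\setminus P(Q))\big)\le\rho(Q)+O\big(\beta(Q)/\lambda+n/a\big). \tag{A8}$$

*Proof.* Let $U_i$ consist of $(Q,s_Q,\Gamma^{i-1},o^{i-1})$ and, for each port $p$ at an earlier site, the input $x_p$ if $p\in Q$ or the pair $(r_p,v_p)$ if $p\notin Q$.

For a head $p\notin Q$ of link $g$ at site $i$, let $\mu_p(\cdot,\cdot\mid U_i)$ be the conditional law of $(r_p,v_p)$. Guess
$$\hat r_p=\arg\max_\ell\ \mu_p\big(\ell,\ x_p+\phi_g(\ell)s_p\mid U_i\big),$$
with a fixed rule for ties. The permitted data determine $U_i$, $x_p$ and $s_p$, and hence the guess.

Let $D_i$ list the pairs $(r_p,v_p)$ of the heads outside $Q$ at site $i$. The variable $U_{i+1}$ determines $(U_i,D_i)$, so $\sum_iI(D_i;r\mid U_i)\le H(r)$. Also, $(U_i,r)$ determines $V^{i-1}$. Writing $i(p)$ for the site of $p$, we obtain
$$\mathbb E\sum_{p\in\mathcal H\setminus Q}-\log\mu_p(r_p,v_p\mid U_{i(p)})\le L\sum_iH(D_i\mid U_i)\le L\big(\beta(Q)+H(r)\big). \tag{A9}$$

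Suppose the guess at $p$ is wrong, and put $\hat v_p=x_p+\phi_g(\hat r_p)s_p$. Then
$$s_p=\frac{\hat v_p-v_p}{\phi_g(\hat r_p)-\phi_g(r_p)} .$$
By the choice of $\hat r_p$, the pair $(\hat r_p,\hat v_p)$ is at least as likely under $\mu_p$ as $(r_p,v_p)$.

Condition on $(V,r,Q,s_Q,P(Q))$, which determines every $U_i$. Apply Gibbs' inequality with the product of the laws $\mu_p$ over the wrongly guessed heads. The conditional entropy of their pairs $(\hat r_p,\hat v_p)$, and hence of their states, is at most the right side of (A9). Dividing by $\lambda$ proves (A8). ∎

For a random set $A$ of tails, apply Lemma 4 twice:
$$Q_1=\mathcal T\setminus A,\quad P_1=P(Q_1),\qquad Q_2=Q_1\cup(\mathcal H\setminus P_1),\quad P_2=P(Q_2). \tag{A10}$$
Thus $P_2\subseteq P_1$, and the second round uses only the labels of ports in $A\cup P_1$.

In Lemma 3, let $\Theta$ consist of $A$, $P_1$, the reports of $A$ and the payloads of all heads. Its entropy is at most $a\,\mathbb E\,w(A)+O(bn)$. The challenges of $P_1$ contain at least $a\,w(P_1)-O(bn)$ distinct bits. Since $a=b^2$,
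$$\mathbb E\,w(P_1)\le\mathbb E\,w(A)+O(n/b). \tag{A11}$$

### 3) The tail states remain almost uniform

Take $A=\emptyset$ in (A10). By (A11), the sets $P_1,P_2$ and the payloads of $P_1$ have joint entropy $O(n)$. They suffice for the second round of guesses. Each head has at least $a/2$ private bits, so Lemma 3 gives $\mathbb E\,w(P_2)=O(n/a)$.

Both $Q_1$ and $Q_2$ contain $\mathcal T$, so (A2) bounds $\beta(Q_1)$ and $\beta(Q_2)$. Two applications of (A8), followed by (A7), give
$$\rho(\mathcal T)\ge\rho(\mathcal H\setminus P_2)-O(n/a)\ge\bar wn-O(n/a).$$
Hence (A7) also holds for every random set of tails. By (A4), every random set $Q$ of ports satisfies $\beta(Q)\le\beta(\emptyset)=O(an)$. The error in (A8) is therefore always $O(n/a)$.

For $Q\subseteq\mathcal T$ and $B\subseteq\mathcal H$, say that $Q$ *exposes* $B$ with error $e$ if $\rho(Q\cup B)\le\rho(Q)+e$. Suppose also that $Q'$ exposes $B'$ with error $e'$. Up to additional errors $O(n/a)$, the following rules hold.

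- **(R1)** $\mathbb E\,w(B)\le\mathbb E\,w(Q)+e$.
- **(R2)** $Q\cup Q'$ exposes $B\cup B'$ with error $e+e'$.
- **(R3)** $Q\cap Q'$ exposes $B\cap B'$ with error $e+e'$.
- **(R4)** Changing an expected $k$ elements of $B$ adds $O(k)$ to the error.

Rule (R1) follows from (A7), and (R2) and (R4) follow from submodularity. For (R3), submodularity and monotonicity give
$$\rho\big((Q\cap Q')\cup(B\cap B')\big)\le\rho(Q\cup B)+\rho(Q'\cup B')-\rho(Q\cup Q')+O(n/\lambda),$$
and we then apply (A7) to the sets of tails.

### 4) Extracting the permutations

We use the Friedgut-Kalai-Naor theorem [17]. It states that if $f:\{\pm1\}^k\to\{\pm1\}$ has Fourier weight $1-\epsilon$ on degree one, then $f$ agrees with a coordinate or its negative outside a fraction $c_1\epsilon$ of the cube. Here $c_1$ is an absolute constant.

Let $Q$ be a uniformly random subset of $\mathcal T$, independent of $(S,\Gamma^n)$. Put $B(Q)=\mathcal H\setminus P(Q)$. This is a fixed function of $(S,\Gamma^n,Q)$, and we apply the same function to any other set that is uniform and independent of $(S,\Gamma^n)$. Each such set exposes its image with error $O(n/a)$. By (A11),
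$$\mathbb E\,w(B(Q))\ge\tfrac12\bar wn-O(n/b).$$

Obtain $Q'$ from $Q$ by reversing the membership of each tail independently with probability $3/4$. Then $\mathbb E\,w(Q\cap Q')=\bar wn/8$. Rules (R3) and (R1) give $\mathbb E\,w(B(Q)\cap B(Q'))\le\bar wn/8+O(n/a)$. Hence
$$\mathbb E\,w\big(B(Q)\,\triangle\,B(Q')\big)\ge\tfrac34\bar wn-O(n/b). \tag{A12}$$

Fix $(S,\Gamma^n)$ and a head $p$. Membership of $p$ in $B(Q)$ defines a $\pm1$-valued function $f_p(Q)$. If $W_{p,k}$ is its Fourier weight on degree $k$, then
$$\Pr\{f_p(Q)\ne f_p(Q')\}=\tfrac12\Big(1-\sum_k(-\tfrac12)^kW_{p,k}\Big)\le\tfrac34-\tfrac3{16}(1-W_{p,1}).$$
Together with (A12), this gives $\mathbb E\sum_p(1-W_{p,1})=O(n/b)$.

By [17], there are a map $\psi:\mathcal H\to\mathcal T$ and signs, all depending only on $(S,\Gamma^n)$, such that $f_p(Q)$ equals the signed membership bit of $\psi(p)$ in $Q$. This holds for all but an expected $O(n/b)$ heads.

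Now let $A$ be any random set of tails. Take $Q$ uniform and independent of $(S,\Gamma^n,A)$, and put $\tilde Q=Q\triangle A$. Each of $Q,\tilde Q$ and their complements in $\mathcal T$ is uniform and independent of $(S,\Gamma^n)$. Whatever the signs, the set
$$\big(B(Q)\cap B(\tilde Q^c)\big)\cup\big(B(Q^c)\cap B(\tilde Q)\big)$$
differs from $\psi^{-1}(A)$ in an expected $O(n/b)$ heads. Since $A=(Q\cap\tilde Q^c)\cup(Q^c\cap\tilde Q)$, rules (R2)–(R4) show that
$$A\text{ exposes }\psi^{-1}(A)\text{ with error }O(n/b). \tag{A13}$$

Define the *load* of a tail to be the weight of its preimage under $\psi$. Apply (A13) and (R1) to the tails whose load exceeds their weight. Total load equals total weight, so all but an expected $O(n/b)$ tails have load equal to their weight.

In particular, only $O(n/b)$ tails have no preimage, in expectation. Since $|\mathcal T|=|\mathcal H|$, at most as many have two or more preimages. Every remaining tail has exactly one preimage, of the same weight and therefore of the same link.

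Extend these partial matchings to permutations $\pi_g$. By (A13) and (R4), for every random set $A$ of tails,
$$A\text{ exposes }\pi(A)\text{ with error }O(n/b). \tag{A14}$$

### 5) Completing the proof

Let $A$ and $M$ be as in Proposition 1, and define $P_1,P_2$ by (A10). Two applications of (A8) show that $\mathcal T\setminus A$ exposes $\mathcal H\setminus P_2$ with error $O(n/a)$. By (R1),
$$\mathbb E\,w(P_2)\ge\mathbb E\,w(A)-O(n/a). \tag{A15}$$

By (A14), the same set exposes $\mathcal H\setminus\pi(A)$ with error $O(n/b)$. Rules (R2) and (R1) then give
$$\mathbb E\,w(P_2\cap\pi(A))\ge\mathbb E\,w(A)-O(n/b).$$
Combine this with (A11), $P_2\subseteq P_1$ and $w(\pi(A))=w(A)$. It follows that $P_1$, $P_2$ and $\pi(A)$ differ from each other in an expected $O(n/b)$ heads.

Let $\Theta$ consist of $M$, the four sets $A,\pi(A),P_1,P_2$, and the payloads of the heads in $(P_1\cup\pi(A))\setminus P_2$. Then
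$$H(\Theta)\le H(M\mid A,\pi(A))+O(n). \tag{A16}$$

We claim that $(\Theta,S,\Gamma^{i-1})$ determines the following data at site $i$, in this order:

1. the labels of the heads in $P_2$;
2. the payloads of the heads in $P_1\cup\pi(A)$;
3. the reports of the tails in $A$.

Assume the claim for all earlier sites. Their challenges are contained in $\Gamma^{i-1}$, so all earlier labels in $A\cup P_1$ are known. The second-round guesses at site $i$ can therefore be computed, and they are correct on $P_2$. This gives item 1. Item 2 follows from item 1 and $\Theta$. Item 3 follows from the hypothesis on $M$.

The heads in $\pi(A)$ share no names. Hence the challenges of $P_2$ contain at least $a\,w(P_2)-3b\,|P_2\setminus\pi(A)|$ distinct bits. Lemma 3 and (A15) give
$$H(\Theta)\ge a\,\mathbb E\,w(A)-O(n).$$
Comparison with (A16) proves (6). ∎
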